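\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\hx}{\hat x}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{\bf Phaseless inverse source scattering problem: the exact number of far field intensities needed for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an acoustic source $f(y)g(k)$ with a known continuous frequency profile $g$, observed through the modulus of its far field in the presence of reference point sources. Ji, Liu and Zhang showed that three such intensity patterns determine $f$. We characterize uniqueness for every profile and every family of reference point sources. In particular, two patterns suffice, with no condition on the sign or the location of $f$, unless $1/g$ is the Fourier transform of a compactly supported radial $L^2$ function. In that exceptional case three are necessary. If $g$ is real and the source lies in a known half-space that does not contain the reference point, then one pattern suffices, with exactly the same exception. No separation distance is required, and the reference need not dominate at high frequencies. As a consequence, we find the radial references for which Fourier holography needs no separation condition.

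\vspace{.15in}\noindent{\bf Keywords:} Phaseless data; inverse source problem; uniqueness; reference point source; far field pattern.

\vspace{.15in}\noindent{\bf AMS subject classifications:} 35R30, 35P25, 42B10, 78A46
\end{abstract}

\section{Introduction}

Recovering a source from the waves it emits is a basic task in antenna design, medical imaging and noise localization. When the complex field is measured over a band of frequencies, the problem is linear and its uniqueness and stability are well understood \cite{BLLT,CIL}.

Often only intensities can be recorded. Zhang, Guo, Li and Liu \cite{ZGLL} restored the phase of near field data by adding known point sources. For far field data, Ji, Liu and Zhang \cite[Theorems 3.2 and 3.4]{JLZ} proved that three intensity patterns determine a source with any known continuous frequency profile. They also treated two patterns, for real profiles and under a sign condition on the source \cite[Theorem 3.3]{JLZ}. The later far field methods in \cite{ZGSW,CGZ} again use three patterns.

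Fewer measurements are known to suffice in related Fourier problems. Two intensities, with and without a known reference, leave at most two solutions \cite{KST}. Novikov and Sivkin \cite{NS} and Hohage, Novikov and Sivkin \cite{HNS} obtained uniqueness from two intensities for disjoint convex supports. They need only one if the distance to the reference exceeds the diameter of the unknown support. Novikov and Xu \cite{NX} recently showed that one intensity can fail without this separation. Maretzke \cite{Mar} proved uniqueness from one intensity for references with a factor $e^{\alpha|\xi|^2}$, $\alpha\notin\R$. In this paper we give necessary and sufficient conditions for uniqueness in the model of \cite{JLZ}, and so find the exact number of patterns required.

Let us describe the model. Let $n=2$ or $3$ and $0<k_{min}<k_{max}$. For an open set $\Omega\subset\R^n$, let $L^2_c(\Omega)$ denote the complex $L^2$ functions with compact support in $\Omega$. The source is
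\[
S(y,k)=f(y)g(k),\qquad f\in L^2_c(\R^n),
\]
where the \emph{profile} $g\in C(k_{min},k_{max})$ is known, complex valued and not identically zero. The outgoing solution of $\Delta u+k^2u=-S$ has the normalized far field pattern
\[
u^\infty_S(\hx,k)=g(k)\hat f(k\hx),\qquad \hat f(\xi)=\int_{\R^n}e^{-i\xi\cdot y}f(y)\,dy .
\]
A point source of strength $\tau\in\C$ at $z\in\R^n$ adds the term $r(k\hx)$, where $r(\xi)=\tau e^{-i\xi\cdot z}$. We call $r$ a \emph{reference}, and we call
\[
\big\{|u^\infty_S(\hx,k)+r(k\hx)|:\ \hx\in\mathbb S^{n-1},\ k\in(k_{min},k_{max})\big\}
\]
its \emph{pattern}. By analyticity in $\hx$, an open set of directions would carry the same information. The inverse problem is the following.

\medskip
{\bf (IP)}:\quad{\em Given a family $\cR$ of references, determine $f$ from the patterns of all $r\in\cR$.}
\medskip

Call $g$ \emph{exceptional} if some source $f(y)g(k)$ has the far field of a nonzero point source at all $k$ with $g(k)\ne0$. No rational function, power or Gaussian is exceptional. For real $g$, we prove that the least number of patterns which determine every $f$ is as follows.
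\begin{center}
\begin{tabular}{l|cc}
 & $g$ not exceptional & $g$ exceptional\\ \hline
no information on the support & 2 & 3\\
support in a known half-space & 1 & 2
\end{tabular}
\end{center}
The main content is the sufficiency in the first column. For $g\equiv1$ the reference dominates at high frequencies, and the entry $1$ can also be obtained from one-dimensional Blaschke product arguments as in \cite{KST,Kli}. We do not claim that case as new. Such domination already fails for $g(k)=k^2$, and for a merely continuous $g$ the data need not be analytic in $k$.

The paper is arranged as follows. Section \ref{Pre} introduces four classes of profiles. Section \ref{Uni} settles uniqueness in {\bf (IP)} for all complex profiles and all families $\cR$. Section \ref{One} treats a single pattern for sources in a half-space. Examples are given in Section \ref{Ex}.

\section{Reference point sources and frequency profiles}\label{Pre}

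\subsection{Sources with equal patterns}

Wave numbers with $g(k)=0$ carry no information. We put
\[
I:=\{k: g(k)\neq0\},\qquad \Sigma:=\{\xi\in\R^n:|\xi|\in I\},\qquad h:=1/g\ \text{ on } I.
\]
Functions of $k$ are also regarded as functions of $\xi$, through $k=|\xi|$. Given $f_1,f_2\in L^2_c(\R^n)$, write $m=(f_1+f_2)/2$ and $d=f_1-f_2$. Since $|a|^2-|b|^2=\Re(\ov{(a+b)}(a-b))$, the two sources have the same pattern for $r$ if and only if
\begin{equation}\label{basic}
\Re\big(\ov{(hr+\hat m)}\,\hat d\,\big)=0\quad\text{on }\Sigma .
\end{equation}
This condition is real affine in $r$. If $d\ne0$, then $\hat d\neq0$ on a dense subset of $\Sigma$, a fact we use without further mention. We may also apply a rigid motion, or a nonzero constant factor, to all sources and references at once. In this way any one nonzero reference becomes $r=1$.

\subsection{Radial sources}

For an entire or meromorphic function $G$, set $G^*(\zeta)=\ov{G(\bar\zeta)}$. Let $\cP$ be the set of even entire functions $p$ of exponential type with $\int_0^\infty|p(k)|^2k^{n-1}dk<\infty$. By the Paley--Wiener theorem \cite[Chapter III]{SW}, the functions $p(|\xi|)$, $p\in\cP$, are exactly the Fourier transforms of the radial elements of $L^2_c(\R^n)$. Hence $\cP$ is closed under products and under $p\mapsto p^*$, and its elements tend to zero at real infinity.

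Let $\langle G\rangle(k)$ be the mean of $G(k\hx)$ over $\hx\in\mathbb S^{n-1}$. Then $\langle\hat f\rangle\in\cP$ for every $f\in L^2_c(\R^n)$. We say that $h\in\cE_j$ if there are $p,q\in\cP$, with $p\not\equiv0$, such that the following holds on $I$:
\[
\begin{array}{ll}
\cE_1:\ (h+q)\bar p\ \text{ is real};\qquad\quad & \cE_2:\ h\bar p\ \text{ is real};\\[3pt]
\cE_3:\ h\bar p=\Re(q\bar p); & \cE_4:\ h=p .
\end{array}
\]
Clearly $\cE_4\subset\cE_3\subset\cE_2\subset\cE_1$. Taking means in $g\hat f=1$ shows that $g$ is exceptional if and only if $h\in\cE_4$.

By a \emph{cosine} we mean a function $\mu(\xi)=\cos(\xi\cdot y+\gamma)$ with $y\in\R^n$, $\gamma\in\R$. If $G$ is continuous and $\langle\mu G\rangle(k)=0$ for all cosines, then $G=0$ on $|\xi|=k$, because the Fourier transform is injective on measures. For $d\ne0$ we can therefore fix a cosine $\mu$ such that
\begin{equation}\label{pd}
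p_d:=\langle\mu\hat d\,\rangle\in\cP\setminus\{0\}.
\end{equation}

\begin{lemma}\label{alt}
Suppose that \eqref{basic} holds with $r=1$ and $d\ne0$. Then at least one of the following is true.
\begin{itemize}
\item[(a)] There are $P,Q\in\cP\setminus\{0\}$, with $P$ real on $\R$, such that $Ph=Q$ on $I$.
\item[(b)] $\ov{p_d}\,\hat d$ is real on $\R^n$.
\end{itemize}
\end{lemma}
\begin{proof}
For a cosine $\nu$, put $p_\nu=\langle\nu\hat d\,\rangle$ and $q_\nu=-\langle\nu\,\Re(\ov{\hat m}\hat d)\rangle$. Both lie in $\cP$, and \eqref{basic} gives $\Re(\bar hp_\nu)=q_\nu$ on $I$. With $\mu$ as in \eqref{pd}, it follows that
\[
h\,\Im(\bar p_\mu p_\nu)=i\big(p_\mu\Re(\bar hp_\nu)-p_\nu\Re(\bar hp_\mu)\big)=i(p_\mu q_\nu-p_\nu q_\mu)\quad\text{on }I.
\]
If $\Im(\bar p_\mu p_\nu)\not\equiv0$ for some $\nu$, this is (a). Otherwise $\langle\nu\,\Im(\bar p_\mu\hat d)\rangle\equiv0$ for all $\nu$, which gives (b).
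\end{proof}

\section{Uniqueness}\label{Uni}

In this section nothing is known about the support of $f$, which may even contain the reference points. We say that $\cR$ is \emph{determining} if any two elements of $L^2_c(\R^n)$ with the same patterns are equal. The family $\{0\}$ is never determining. The next theorem covers all other families with one or two members.

\begin{theorem}\label{main1}
Let $g$ be any profile, and let $r_l(\xi)=\tau_le^{-i\xi\cdot z_l}$, $l=0,1$, with $\tau_0\ne0$. In case $(j)$ below, $\cR$ is determining if and only if $h\notin\cE_j$.
\begin{itemize}
\item[(1)] $\cR=\{r_0\}$.
\item[(2)] $\cR=\{r_0,r_1\}$, where $z_1=z_0$ and $\tau_1/\tau_0\in\R\setminus\{1\}$.
\item[(3)] $\cR=\{r_0,r_1\}$, where either $z_1=z_0$ and $\tau_1/\tau_0\notin\R$, or $z_1\ne z_0$ and $|\tau_1|=|\tau_0|$.
\item[(4)] $\cR=\{r_0,r_1\}$, where $z_1\ne z_0$, $\tau_1\ne0$ and $|\tau_1|\ne|\tau_0|$.
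\end{itemize}
\end{theorem}
\begin{proof}
We must show that \eqref{basic}, imposed for all $r\in\cR$, has a solution $(m,d)$ with $d\neq0$ exactly when $h\in\cE_j$.

{\em Case (1).} Take $r_0=1$. If $h\in\cE_1$, then $\hat m=q$, $\hat d=ip$ is a solution. Conversely, given a solution, apply Lemma \ref{alt}. Under (a), $h\bar Q=P|h|^2$ is real, so $h\in\cE_2\subset\cE_1$. Under (b), $\hat d/p_d$ is real and nonzero on a dense subset of $\Sigma$. Thus $\Re(\ov{(h+\hat m)}p_d)=0$ on $\Sigma$. Taking means gives $h\in\cE_1$, with $q=\langle\hat m\rangle$ and $p=ip_d$.

{\em Case (2).} With $r_0=1$, the conditions are $\Re(\bar h\hat d)=\Re(\ov{\hat m}\hat d)=0$. If $h\in\cE_2$, take $m=0$ and $\hat d=ip$. Conversely, the first condition gives $\Re(\bar hp_d)=0$, so $h\in\cE_2$ with $p=ip_d$.

{\em Case (3).} If $z_1=z_0$, we normalize so that $z_0=0$ and the line through $\tau_0,\tau_1$ is $\{\Re\tau=1\}$, and we put $c=1$. If $z_1\ne z_0$, we move the midpoint to the origin and normalize so that the references are $e^{\pm i\alpha}$, where $\alpha=\gamma+b\xi_1$, $\gamma\in\R$, $b>0$. We then put $c=\cos\alpha$. In both situations the conditions become
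\[
\Im(\bar h\hat d)=0,\qquad \Re\big(\ov{(hc+\hat m)}\hat d\,\big)=0\quad\text{on }\Sigma.
\]
If $h\in\cE_3$, they hold for $\hat d=p$ and $\hat m=-cq$.

Conversely, the first condition shows that $\hat d$, and hence $p:=p_d$, is pointwise a real multiple of $h$. The second then gives
\begin{equation}\label{c3}
c\,h\bar p=-\Re(\hat m\bar p)\quad\text{on }\Sigma.
\end{equation}
If $c=1$, then $h\in\cE_3$ with $q=-\langle\hat m\rangle$. If $c=\cos\alpha$, let $v=2\xi_2^2\cos\alpha-b^{-1}\xi_1\sin\alpha$. We have
\[
(\xi_1\partial_2-\xi_2\partial_1)(\xi_2\sin\alpha\cos\alpha)=b(\xi_2^2-vc),
\]
and the left side has mean zero on every sphere. Therefore $\langle vc\rangle=k^2/n$. Multiplying \eqref{c3} by $v$ and taking means, we get $h\bar p=\Re(q\bar p)$ with $q=-nk^{-2}\langle v\hat m\rangle$. The function $\langle v\hat m\rangle$ is even, entire, of exponential type, and zero at $k=0$. Moreover $|q|^2\le C\langle|\hat m|^2\rangle$ for $k\ge1$. Thus $q\in\cP$ and $h\in\cE_3$.

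{\em Case (4).} If $h=p\in\cP$, then $\hat m=-pr_0$, $\hat d=ip(r_1-r_0)$ is a solution.

For the converse, take $r_0=1$ and $r_1=\tau e^{-ib\xi_1}$, with $b>0$ and $|\tau|\ne0,1$. Put $\sigma=r_1-1$. As vectors in the plane, $h+\hat m$ and $h\sigma$ are both orthogonal to $\hat d$. So they are linearly dependent over $\R$, that is,
\begin{equation}\label{c4}
\bar h\,(h+\hat m)\,\sigma^*=h\,(\bar h+\hat m^*)\,\sigma\quad\text{on }\Sigma.
\end{equation}
Fix $k\in I$ and insert $\xi=k(e_1\cos w+e_2\sin w)$. Both sides are entire in $w$, so \eqref{c4} holds for all $w\in\C$. Choose $c\in\C$ with $e^{ibc}=\tau$. At $\xi_1=c$ we have $\sigma=0$ and $\sigma^*=|\tau|^2-1\ne0$. Using a solution $w$ of $k\cos w=c$, and also $-w$, we obtain
\[
h(k)=-\tfrac12\Big[\hat m\big(ce_1+\sqrt{k^2-c^2}\,e_2\big)+\hat m\big(ce_1-\sqrt{k^2-c^2}\,e_2\big)\Big],\qquad k\in I.
\]
The right side extends $h$ to an even entire function of exponential type. By analyticity, \eqref{c4} now holds on all of $\R^n$. It says that $|h|^2\,\Im r_1=\Im(\hat m\bar h\bar\sigma)$, whence
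\[
|h|\,|\Im r_1|\le(1+|\tau|)\,|\hat m|\quad\text{on }\R^n.
\]
Since $\hat m\in L^2(\R^n)$ and $\langle(\Im r_1)^2\rangle\to|\tau|^2/2$ as $k\to\infty$, we conclude that $h\in\cP$.
\end{proof}

Larger families are easily reduced to this. If $\cR$ lies on a real affine line, then by \eqref{basic} it is equivalent to any two of its members. Otherwise $\cR$ is determining for every $g$, by the argument of \cite{JLZ}. Indeed, for three non-collinear references, \eqref{basic} with $d\ne0$ forces
\[
\Im(\bar r_0r_1+\bar r_1r_2+\bar r_2r_0)\equiv0 .
\]
If the nonzero references share one point, this sum is a nonzero constant. If not, it contains a nonzero sinusoid whose frequency is a longest difference of their points. Both are contradictions.

\begin{corollary}\label{count}
The least size of a determining family is $1$ if $h\notin\cE_1$, is $2$ if $h\in\cE_1\setminus\cE_4$, and is $3$ if $h\in\cE_4$. If $g$ is real and not exceptional, then it is $2$, and every pair of references that is linearly independent over $\R$ is determining.
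\end{corollary}
\begin{proof}
The first statement follows from the above and the inclusions between the classes. A real $h$ lies in $\cE_2$, as any real $p$ shows. If it lies in $\cE_3$, then $p$ is real on $I$, so $h=\Re q\in\cE_4$. Finally, the independent pairs are those of cases (3) and (4).
\end{proof}

\begin{corollary}
Let $g$ be real and not exceptional, let $z_0\in\R^n$, and let $\tau^2\notin\R$. Then two real valued functions in $L^2_c(\R^n)$ with the same pattern for $\tau e^{-i\xi\cdot z_0}$ are equal.
\end{corollary}
\begin{proof}
For real $f$, the pattern with strength $\tau$ at $-\hx$ equals the pattern with strength $\bar\tau$ at $\hx$. Since $\bar\tau/\tau\notin\R$, Corollary \ref{count} applies.
\end{proof}

Case (2) with $\tau_1=0$ and real $g$ is the setting of \cite[Theorem 3.3]{JLZ}, where it was suggested that the sign condition might be removable. Theorem \ref{main1} shows that it is not. In fact, for real strengths, $f\ge0$ and $f(2z_0-\cdot)$ have the same data. The three-dimensional sign condition in the arXiv version of \cite{JLZ} is therefore not sufficient; the factor $(-1)^n$ in the change of variables there should be $1$.

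\section{Uniqueness with a single pattern}\label{One}

We now assume that the source lies on a known side of the reference point. For complex profiles we need one hypothesis.

\medskip
{\bf (H)}:\quad{\em If $h$ extends to an even meromorphic function on $\C$, then this extension has no pole $k_0$ such that $\bar k_0$ is a zero.}
\medskip

Every real profile satisfies {\bf (H)}, since the poles then come in conjugate pairs. So does every profile for which $g$ or $1/g$ is entire.

\begin{theorem}\label{main2}
Let $g$ satisfy {\bf (H)}, let $\tau\ne0$, and let $\Omega$ be an open half-space with $z_0\notin\Omega$. The pattern of the single reference $\tau e^{-i\xi\cdot z_0}$ determines every $f$ within $L^2_c(\Omega)$ if and only if $g$ is not exceptional.
\end{theorem}

The proof has three steps. Non-uniqueness first forces $h$ to be entire. It then forces $h+\hat m$ to have many zeros on complexified circles of large radius. These zeros finally bound $h$ by $\hat m$ in mean square. We use four classical facts.
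\begin{itemize}
\item[(F1)] If $G\not\equiv0$ is holomorphic and of exponential type in $\Im s\ge c$, and bounded on $\Im s=c$, then $\int_\R\log^-|G(t+ic)|\,(1+t^2)^{-1}dt<\infty$ \cite[Chapter 6]{Boas}.
\item[(F2)] An entire quotient of two entire functions of exponential type has exponential type \cite{Lev}.
\item[(F3)] Two nonzero entire functions on $\C^2$ can be written as $AE$ and $AF$, with $A,E,F$ entire and the germs of $E,F$ coprime at every point (the Poincar\'e--Cousin theorem \cite{GR}).
\item[(F4)] A sequence of subharmonic functions in a disc that is uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{loc}$ \cite[Theorem 4.1.9]{Hor}.
\end{itemize}

In the next three lemmas we take $r=1$ and assume that \eqref{basic} holds with $m,d\in L^2_c(\Omega)$ and $d\neq0$. Both functions are supported in a set $K=\{y:\ y\cdot e\ge a,\ |y|\le R\}$, with $|e|=1$ and $a>0$. Thus
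\begin{equation}\label{PW}
|\hat m(\zeta)|+|\hat d(\zeta)|\le C\exp\big(\max_{y\in K}y\cdot\Im\zeta\big),\qquad\zeta\in\C^n.
\end{equation}
Call a unit vector $\omega\perp e$ \emph{admissible} if $\hat d\not\equiv0$ on the plane spanned by $\omega$ and $e$. The admissible vectors form a nonempty relatively open set. We fix one of them.

\begin{lemma}\label{entire}
Alternative {\rm(b)} of Lemma \ref{alt} is impossible. If {\bf (H)} holds, then $h=Q/P$ is an even entire function of exponential type.
\end{lemma}
\begin{proof}
For $\lambda\in\C$ and $s\in\C\setminus\{0\}$, put
\[
\zeta(\lambda,s)=\frac12\Big(s+\frac\lambda s\Big)\omega+\frac1{2i}\Big(s-\frac\lambda s\Big)e,\qquad\text{so that}\quad\zeta\cdot\zeta=\lambda.
\]
These points fill the complexified plane except for one line. For $s=t+i$ with $t$ real, and for bounded $\lambda$, we have $\Im\zeta=-\frac t2e+O(1)$. By \eqref{PW}, $\hat m$ and $\hat d$ decay exponentially as $t\to+\infty$, while $\hat m^*$ and $\hat d^*$ decay exponentially as $t\to-\infty$.

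Fix $\lambda_0\in\C$. The \emph{leading coefficient} of a function of $(\lambda,s)$ is the first coefficient of its Laurent series in $\lambda-\lambda_0$ that does not vanish identically in $s$. The leading coefficient of a product is the product of the leading coefficients. Let $D_1(s)$ and $D_2(s)$ be those of $\hat d$ and $\hat d^*$.

By Cauchy's estimates in $\lambda$, $D_1$ has exponential type in $\Im s\ge1$, and $D_1(t+i)$ decays exponentially as $t\to+\infty$. By (F1), $D_1$ cannot be bounded on $\Im s=1$. Together with Cauchy's estimate for $D_2$, this gives
\begin{equation}\label{D12}
D_1(t+i)\ \text{ is unbounded and }\ D_2(t+i)\to0\quad\text{as }t\to-\infty.
\end{equation}

Even functions of $k$ may be viewed as functions of $\lambda=k^2$. Alternative (b) gives $p_d^*\hat d=p_d\hat d^*$ on $\C^n$. Then $D_1$ is a constant multiple of $D_2$, contrary to \eqref{D12}. So (a) holds, $h=Q/P$ is even and meromorphic, and \eqref{basic} continues analytically to
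\begin{equation}\label{cont}
(h^*+\hat m^*)\,\hat d=-(h+\hat m)\,\hat d^* .
\end{equation}

Suppose that $h$ has a pole $k_0$, and take $\lambda_0=k_0^2$. The leading coefficient of $h+\hat m$ is a nonzero constant. By {\bf (H)}, $h^*$ has a pole or a nonzero value at $k_0$. The leading coefficient of $h^*+\hat m^*$ is accordingly a nonzero constant or $h^*(k_0)+\hat m^*(\zeta(\lambda_0,s))$. In both cases it has a nonzero limit as $t\to-\infty$. Hence \eqref{cont} gives $D_1(t+i)=O(|D_2(t+i)|)$ as $t\to-\infty$, again contrary to \eqref{D12}. Thus $h$ is entire, and (F2) applies.
\end{proof}

From now on assume {\bf (H)}. Put $\theta(w)=\omega\cos w+e\sin w$. Choose $\rho\in(0,1/2)$ such that $a\cos t-R|\sin t|\ge a/2$ for $|t|\le2\rho$. For real $t,t'$ we have $\Im\theta(t+it')=(e\cos t-\omega\sin t)\sinh t'$. So \eqref{PW} yields
\begin{equation}\label{decay}
|\hat m(\kappa\theta(w))|+|\hat d(\kappa\theta(w))|\le C\exp\Big(C|\kappa-k|-\frac a2k|\Im w|\Big)
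\end{equation}
for $k>0$, $\kappa\in\C$, $|\Re w|\le2\rho$ and $-2\rho\le\Im w\le0$. Define
\[
J:=\{k\ge1:\ |h(k)|\ge k^{-7/4}\},\qquad \eta_k(w):=\frac{\hat m(k\theta(w))}{h(k)}\quad(k\in J).
\]
By \eqref{decay}, $1+\eta_k\not\equiv0$ for large $k\in J$. Let $Z(k)$ be its number of zeros, with multiplicity, in $B^-=\{|w|\le\rho,\ \Im w\le0\}$.

\begin{lemma}\label{many}
There is $c>0$ such that $Z(k)\ge ck$ for all sufficiently large $k\in J$.
\end{lemma}
\begin{proof}
Suppose instead that $Z(k)=o(k)$ along a sequence $k\to\infty$ in $J$. All limits below are taken along this sequence. The functions
\[
D(\kappa,w)=\hat d(\kappa\theta(w)),\qquad H(\kappa,w)=h(\kappa)+\hat m(\kappa\theta(w))
\]
are entire on $\C^2$ and not identically zero. Write $D=AE$ and $H=AF$ as in (F3). By \eqref{cont}, $F^*E=-FE^*$. Coprimality then gives
\begin{equation}\label{unit}
F^*=UF,\qquad E^*=-UE,
\end{equation}
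where $U$ is entire and has no zeros.

The zeros of $F(k,\cdot)$ are therefore symmetric about the real axis. They are also zeros of $H(k,\cdot)=h(k)(1+\eta_k)$, so at most $2Z(k)$ of them lie in $|w|\le\rho$. Let $\Pi_k$ be the monic polynomial with exactly these zeros. Then $|\Pi_k|\le1$ on that disc, and
\[
\int_{-\rho}^{\rho}\big|\log|\Pi_k(t)|\big|\,dt\le CZ(k)=o(k).
\]
After passing to a subsequence, we can fix $t\in(-\rho/2,\rho/2)$ such that $\log|\Pi_k(t)|=o(k)$, $D(\cdot,t)\not\equiv0$ and $H(\cdot,t)\not\equiv0$.

The subharmonic functions $k^{-1}\log|1+\eta_k|$ are uniformly bounded above on $|w|<2\rho$. By \eqref{decay} they tend to $0$ where $\Im w<0$. By (F4) we may thus also assume that
\begin{equation}\label{L1}
\big\|\log|1+\eta_k|\big\|_{L^1(B^-)}=o(k).
\end{equation}

Fix $\eps\in(0,1)$. The constants $C$ below do not depend on $\eps$. Let $\cM G(w)$ be the mean of $\log|G(\kappa,w)|$ over the circle $|\kappa-k|=\eps k$. Then $\cM G(w)\ge\log|G(k,w)|$, with equality for $G=U$. The function
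\[
V(w):=\cM E(w)-\log\big|F(k,w)/\Pi_k(w)\big|
\]
is subharmonic in $|w|<\rho$, and \eqref{unit} shows that $V(\bar w)=V(w)$. We estimate $V(t)$ from both sides.

{\em Upper bound.} We have $\cM E=\cM D-\cM A\le\cM D-\log|A(k,\cdot)|$. With \eqref{decay}, this gives, almost everywhere on $B^-$,
\[
V\le\cM D-\log|H(k,\cdot)|\le C\eps k-\frac a2k|\Im w|-\log|1+\eta_k|+O(\log k).
\]
Now $V(t)$ is at most the mean of $V$ over the disc $|w-t|<\rho/2$. By symmetry this equals the mean over the lower half of that disc. Using \eqref{L1}, we get
\begin{equation}\label{up}
V(t)\le\Big(C\eps-\frac{a\rho}{3\pi}\Big)k+o(k).
\end{equation}

{\em Lower bound.} Since $\log|F(k,t)|\le\cM F(t)$, we have
\begin{equation}\label{low}
V(t)\ge\cM D(t)-\cM H(t)+\log|\Pi_k(t)|.
\end{equation}
Let $G\not\equiv0$ be an entire function of $\kappa$ with $|G(\kappa)|\le C_0e^{T|\Im\kappa|}$. We claim that
\begin{equation}\label{mean}
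|\cM G|\le2T\eps k+o(k).
\end{equation}
Indeed, $u=\log C_0+T\eps k-\log|G|$ is superharmonic and nonnegative on $|\kappa-k|\le\eps k$. By (F1) there is $x\in[k,k+\eps k/2]$ with $\log^-|G(x)|=o(k)$. The Poisson kernel at $x$ is at least $1/3$. So the mean of $u$ on the circle lies between $0$ and $3u(x)\le3T\eps k+o(k)$, which proves \eqref{mean}.

Apply \eqref{mean} to $D(\cdot,t)$, to $P$, and to $PH(\cdot,t)=Q+P\,\hat m(\,\cdot\,\theta(t))$. Then \eqref{low} gives $V(t)\ge-C\eps k-o(k)$. For small $\eps$ this contradicts \eqref{up}.
\end{proof}

The opposite estimate uses the classical Carleman-type formula for counting zeros in a rectangle.

\begin{lemma}\label{few}
As $k\to\infty$ in $J$,
\[
\frac{2\pi Z(k)}{k}\le\int_{-2\rho}^{2\rho}|\eta_k(t+i/k)|^2\,dt+O(k^{-1/4}).
\]
\end{lemma}
\begin{proof}
Consider the rectangle of points $w=t+i(1/k-s)$ with $|t|\le2\rho$ and $0\le s\le2\rho$. For large $k$ it contains $B^-$. By \eqref{PW} and \eqref{decay},
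\begin{equation}\label{eta}
|\eta_k(w)|\le Ck^{7/4}e^{-aks/2}
\end{equation}
on the rectangle. Differentiation under the Fourier integral gives the same bound for $k^{-1}\eta_k'$.

Put $\beta=\pi/(4\rho)$ and
\[
\varphi=\cos(\beta t)\sinh(\beta s),\qquad u=\log|1+\eta_k|-\Re\eta_k .
\]
The function $\varphi$ is harmonic and nonnegative on the rectangle, and $\varphi\ge\beta/(2k)$ on $B^-$. From $\log(1+x)\le x$ we get $u\le\frac12|\eta_k|^2$ and $u\le2|\eta_k|$. On the side $s=2\rho$, both $u$ and $\nabla u$ are exponentially small. On the other three sides $\varphi=0$. Green's formula therefore gives
\[
2\pi\sum_j\varphi(w_j)=\beta\int_{-2\rho}^{2\rho}u|_{s=0}\cos\beta t\,dt+\beta\sum_\pm\int_0^{2\rho}u|_{t=\pm2\rho}\sinh\beta s\,ds+O(k^{-1}),
\]
where the $w_j$ are the zeros of $1+\eta_k$ in the rectangle. Zeros on the boundary are handled by small indentations, whose contributions vanish in the limit because $\varphi=0$ at those zeros.

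The left side is at least $\pi\beta Z(k)/k$. The first term on the right is at most $\frac\beta2\int_{-2\rho}^{2\rho}|\eta_k(t+i/k)|^2dt$. By \eqref{eta}, the second is at most $Ck^{7/4}\int_0^\infty se^{-aks/2}ds=O(k^{-1/4})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Normalize so that $r=1$, and suppose that two different elements of $L^2_c(\Omega)$ have the same pattern. By Lemma \ref{entire}, $h$ is even, entire and of exponential type. To prove $h\in\cP$, it remains to show that $\int_1^\infty|h|^2k^{n-1}dk<\infty$.

Let $M(\xi)=\max\{|\hat m(\zeta)|:\zeta\in\C^n,\ |\zeta-\xi|\le2\}$. This function is continuous. By the mean value inequality, $M(\xi)^2\le C\int_{|\zeta-\xi|\le3}|\hat m|^2$, so Plancherel's theorem gives $M\in L^2(\R^n)$. For $k\ge1$ and real $t$ we have $|k\theta(t+i/k)-k\theta(t)|\le2$. Hence, for each admissible $\omega$,
\begin{equation}\label{final}
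|h(k)|^2\le C_\omega\Big(\int_{-2\rho}^{2\rho}M(k\omega\cos t+ke\sin t)^2\,dt+k^{-7/2}\Big),\qquad k\ge1.
\end{equation}
For large $k\in J$ this follows from Lemmas \ref{many} and \ref{few}. For $k\notin J$, and for bounded $k$, it is trivial.

If $n=2$, integrate \eqref{final} against $k\,dk$. If $n=3$, consider for each integer $j$ the set of $\omega$ for which \eqref{final} holds with $C_\omega=j$. These sets are closed and cover an open arc, so one of them has positive length. Integrate \eqref{final} over that set and against $k^2dk$, noting that $d\xi=k^2\cos t\,dk\,dt\,d\omega$ and $\cos t\ge\cos1$. In both dimensions the result is finite. Thus $h\in\cP$, and $g$ is exceptional.

Conversely, let $h=\hat\psi$ with $\psi\in L^2_c(\R^n)$ radial. We use the construction of Novikov and Xu \cite[Example 2]{NX}. For $y$ far along the inner normal of $\Omega$, the two functions
\begin{equation}\label{cex}
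f_\pm=\pm i\,\psi(\cdot-y)+\psi(\cdot-2y)
\end{equation}
belong to $L^2_c(\Omega)$. Both satisfy $|1+g\hat f_\pm|^2=1+4\cos^2(\xi\cdot y)$ on $\Sigma$.
\end{proof}

For sources in $\Omega$, the two strengths $0$ and $\tau$ at $z_0$ suffice for every profile; compare \cite{NS}. Indeed, they give $\Re(\bar h\hat d)=0$ and hence $\Re(\bar hp_d)=0$. This implies alternative (b), which Lemma \ref{entire} excludes. The table in the Introduction is now proved.

Theorem \ref{main2} also applies to Fourier holography. In the following statement the supports of the reference and the unknown may even overlap.

\begin{corollary}
Let $\psi\ne0$ be a compactly supported radial distribution, let $\Omega$ be an open half-space with $0\notin\Omega$, and let $j\ge0$ be an integer. The map $f\mapsto|\hat\psi+\hat f|$ is injective on $H^{2j}(\R^n)\cap L^2_c(\Omega)$ if and only if $\psi\notin H^{2j}(\R^n)$.
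\end{corollary}
\begin{proof}
If $\psi\in H^{2j}$, use \eqref{cex}. Otherwise $h(|\xi|)=(1+|\xi|^2)^j\hat\psi(\xi)$ defines an even entire function $h\notin\cP$. Take $g=1/h$ on an interval free of zeros of $h$, and apply Theorem \ref{main2} to $(1-\Delta)^jf$.
\end{proof}

\section{Examples and discussions}\label{Ex}

\subsection{Common profiles}

Rational functions, powers $k^\beta$, Gaussians, and all profiles that are not real analytic on $I$ are not exceptional, since their reciprocals do not extend to elements of $\cP$. For all of them two patterns determine $f$. For the real ones, one pattern does so in a half-space.

For a delayed impulse $g=e^{ikT}$, $T>0$, and for a damped pulse $g=(1-ik)^{-1}$, one pattern suffices with no information on the support. To see this, suppose that $(h+q)\bar p$ is real on $I$, and hence on $\R$. Since $p$ and $q$ are even, $-q(k)$ lies on the line through $h(k)$ and $h(-k)$ for almost every $k$. This gives $\Re q=-\cos kT$ in the first case and $\Re q=-1$ in the second. Both contradict $q\to0$, so $h\notin\cE_1$.

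\subsection{The four classes are distinct}

Let $\chi\in\cP$ be the transform of a real radial $C_c^\infty$ function, with $\chi=1$ where $k^2=-i$. Such a $\chi$ is obtained by multiplying the transform of a narrow positive bump by a suitable $c_0+c_1k^2$ with $c_0,c_1\in\R$.

The function $h=k+i\chi$ lies in $\cE_1$, with $q=-i\chi$ and $p=\chi$. It is not in $\cE_2$, because $h/h^*$ is not even. The function $h=1$ lies in $\cE_2\setminus\cE_3$, by the proof of Corollary \ref{count}. Finally, $h=(k^2+i)^{-1}$ lies in $\cE_3\setminus\cE_4$, with
\[
p=(k^2-i)\chi,\qquad q=\frac{1-\chi}{k^2+i}-i\chi .
\]
Thus for $g=k^2+i$ no two strengths at one point are determining, while two points with nonzero strengths of different moduli are.

\subsection{Limits of the results}

Hypothesis {\bf (H)} cannot be omitted from Theorem \ref{main2}. With $\chi$ and $p$ as in the last display, let $h=\chi p/\bar p$ on an interval where $\chi\ne0$. This function has poles, so $h\notin\cE_4$. Put $\hat f_\pm=\chi\,(\pm ipe^{-i\xi\cdot y}+e^{-2i\xi\cdot y})$, with $y$ as in \eqref{cex}. Then
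\[
|h+\hat f_\pm|=|\chi/p|\,\big|2\Re(pe^{i\xi\cdot y})\pm i|p|^2\big|
\]
does not depend on the sign. We have not classified the half-space problem for complex profiles that violate {\bf (H)}.

The profiles $g=(\eps k/\sin\eps k)^2$, $0<\eps<\pi/k_{max}$, are exceptional and converge uniformly to $1$ as $\eps\to0$. The least number of patterns is therefore sensitive to small changes of $g$. Our results concern exact data, and we prove no analogue of the stability estimate that three patterns provide in \cite{JLZ}.

\end{document}
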